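# A Short Regret Analysis of Distributed Online Gradient Descent with Compressed Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the regret theorem of Tu, Wang, Hong, Wang, Yuan and Shi for DC-DOGD, a projected online gradient method with compressed communication. The setting is theirs: a symmetric doubly stochastic network with a spectral gap, a contractive compressor, a bounded convex domain, and convex or strongly convex losses with bounded gradients. One induction shows that, in root mean square, compression perturbs each update by at most one maximal gradient step. The usual telescoping argument then applies, with no projection residuals and no eigenvalue computation. The proof covers the original stepsizes and improves the coefficients of the $\sqrt T$ and $\ln T$ terms. The initialization term of the original strongly convex bound lacks a factor $N/2$, where $N$ is the number of nodes. We prove the corrected bound, recover the uncorrected one for moderate stepsize offsets, and show that the uncorrected one can fail for large offsets.

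## 1 Introduction

In distributed online convex optimization, the nodes of a network observe private streams of losses, and each node tries to perform well on their sum. Exchanging full decision vectors is expensive in high dimension, so the messages are often compressed. Tu et al. [1] combined the distributed online gradient method of Yan et al. [2] with the difference compression of Koloskova et al. [3]. Their main theorem gives the resulting algorithm, DC-DOGD, expected regret $O(\sqrt T)$ for convex losses and $O(\ln T)$ for strongly convex losses, for every compression ratio. Their bandit results are deduced from this theorem.

**Related work.** Cao and Başar [4] obtained a comparable guarantee concurrently, and a version of the theorem appears in the monograph [5, Theorems 7.1 and 7.2]. We have not examined the proofs in these two works, and our detailed comparison is with [1].

Later papers improve the bounds by changing the algorithm. Yang et al. [6] add blocking and a scheme that compensates for the projection error. Zhou et al. [7] simplify that approach by gossiping dual variables, which are never projected. Yang et al. [8] reach nearly optimal regret by accelerating the gossip. All three analyses rest on a linear convergence theorem for compressed gossip. Their bounds are better than ours in the network parameters, but they are not bounds for DC-DOGD.

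**Contributions.** We leave the algorithm unchanged and simplify its analysis in three ways.

- **No projection residual.** The proof in [1] treats the projection as an additive error, which then enters every estimate. We use instead that projecting cannot increase the disagreement between nodes, the length of a step, or the distance to the comparator.
- **One induction.** Lemmas 2–4 of [1] derive three inequalities for squared errors, bound the spectral radius of a $2\times2$ matrix, and solve a recursion. We replace them by one induction using the triangle inequality in $L^2$. No convergence theorem for compressed gossip is needed.
- **A simple stepsize condition.** The induction needs only two inequalities on the consensus stepsize. The stepsize of [1] satisfies them, and so does a constant multiple of the spectral gap times the compression ratio.

The individual tools are known. The telescoping sums are those of Zinkevich [9] and Hazan et al. [10], and the projection inequalities are standard consequences of nonexpansiveness. Tracking the consensus and compression errors together comes from [3]. Doan et al. [11] keep the error of an adaptive quantizer proportional to the stepsize, which is the closest precedent we know for our induction. An unsquared recursion for the compression error also appears in [12]. Our contribution is the short proof obtained by combining these tools.

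## 2 Full Information Feedback

### 2.1 Problem and algorithm

Let $\mathcal V=\{1,\dots,N\}$ with $N\ge2$, and let $\mathcal K\subset\mathbb R^d$ be nonempty, closed and convex. In round $t$, node $i$ plays $x_i^t\in\mathcal K$ and then observes a loss $f_i^t$, which may depend on the past. The regret of node $j$ is

$$\mathrm R(j,T):=\sum_{t=1}^T\sum_{i=1}^N\big(f_i^t(x_j^t)-f_i^t(x^*)\big),\qquad x^*\in\arg\min_{x\in\mathcal K}\sum_{t=1}^T\sum_{i=1}^Nf_i^t(x).\tag{1}$$

We work under the assumptions of [1].

**Assumption 1.** The weight matrix $A=(a_{ik})$ of the network is symmetric and doubly stochastic, and $\delta:=1-\|A-\frac1N1_N1_N^\top\|_2>0$.

Put $\beta:=\|I_N-A\|_2$. The eigenvalues of $I_N-A$ on $1_N^\perp$ lie in $[\delta,2-\delta]$, so $\delta\le1$ and $\delta\le\beta\le2$.

**Assumption 2.** For some $\omega\in(0,1]$, the compressor $Q$ satisfies $\mathbb E_Q\|Q(x)-x\|^2\le(1-\omega)\|x\|^2$ for all $x\in\mathbb R^d$. It uses fresh randomness in each round.

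**Assumption 3.** The diameter of $\mathcal K$ is at most $D$.

**Assumption 4.** Each $f_i^t$ is convex and differentiable, with $\|\nabla f_i^t\|\le G$ on $\mathcal K$.

**Assumption 5.** Each $f_i^t$ is $\mu$-strongly convex on $\mathcal K$, with $\mu>0$.

**Algorithm 1** (DC-DOGD [1])**.** Start all nodes at a common point, $x_i^1=\hat x_i^1=x^1\in\mathcal K$. In round $t$, node $i$ sends $Q(x_i^t-\hat x_i^t)$ to its neighbors, computes $g_i^t:=\nabla f_i^t(x_i^t)$, and sets

$$\hat x_i^{t+1}=\hat x_i^t+Q(x_i^t-\hat x_i^t),\tag{2}$$

$$x_i^{t+1}=P_{\mathcal K}\Big(x_i^t+\gamma\sum_{k=1}^Na_{ik}(\hat x_k^{t+1}-\hat x_i^{t+1})-\eta_tg_i^t\Big).\tag{3}$$

Here $P_{\mathcal K}$ is the Euclidean projection, $\gamma$ is the consensus stepsize, and $\eta_t>0$ is the gradient stepsize.

### 2.2 Regret bounds

**Theorem 1.** *Let Assumptions 1–4 hold, and run Algorithm 1 with a consensus stepsize satisfying*

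$$0<\gamma\le\omega,\qquad 30\sqrt{1-\omega}\,\beta^2\gamma\le\delta\omega.\tag{4}$$

*Put $C:=3(\sqrt N+3)/(\gamma\delta)$. The following hold for all $j\in\mathcal V$ and $T\ge1$.*

*(i) (Convex case) If $\eta_t=\frac{D}{G\sqrt{t+c}}$ with $c\ge\frac3{2\gamma\delta}$, then*

$$\mathbb E\,\mathrm R(j,T)\le\Big(\frac12+2C\Big)NGD\sqrt{T+c}.\tag{5}$$

*(ii) (Strongly convex case) If Assumption 5 also holds and $\eta_t=\frac1{\mu(t+c)}$ with $c\ge\frac3{\gamma\delta}$, then*

$$\mathbb E\,\mathrm R(j,T)\le\frac{N\mu c}2\,\mathbb E\|x^1-x^*\|^2+C\,\frac{NG^2}\mu\ln(T+c).\tag{6}$$

Theorem 1 of [1] is stated for one particular consensus stepsize and with a larger constant, namely

$$\gamma_0:=\frac{3\delta^3\omega^2(\omega+1)}{48(\delta^2+18\delta\beta^2+36\beta^2)\beta^2(\omega+2)(1-\omega)+4\delta^2(\beta^2+\beta)(\omega+2)(1-\omega)\omega+6\delta^3\omega},\tag{7}$$

$$H:=4\sqrt3\Big(\sqrt N+\frac{2\sqrt3}{\gamma_0\delta}+1\Big)\Big(1+\frac1{\gamma_0\delta}+\frac1\omega\Big).\tag{8}$$

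We recover it in the following form.

**Corollary 1.** *Let Assumptions 1–4 hold, and run Algorithm 1 with $\gamma=\gamma_0$. The following hold for all $j\in\mathcal V$ and $T\ge1$.*

*(i) (Convex case) If $\eta_t=\frac D{G\sqrt{t+c}}$ with $c\ge\frac8{3\gamma_0\delta}$, then*

$$\mathbb E\,\mathrm R(j,T)\le\Big(\frac12+2H\Big)NGD\sqrt{T+c}.\tag{9}$$

*(ii) (Strongly convex case) If Assumption 5 also holds and $\eta_t=\frac1{\mu(t+c)}$ with $c\ge\frac{16}{3\gamma_0\delta}$, then*

$$\mathbb E\,\mathrm R(j,T)\le\frac N2\mu cD^2+H\,\frac{NG^2}\mu\ln(T+c).\tag{10}$$

*The first term of (10) can be deleted whenever $c\le48(\gamma_0\delta)^{-2}\ln(T+c)$. This includes the value $c=\frac{16}{3\gamma_0\delta}$ for every $T$.*

**Remark 1** (A correction)**.** In [1, Eq. (72)], the first term of (10) appears as $\mu cD^2$. The factor $N/2$ is present in Eq. (36) of that paper and is lost in passing to its Eq. (30). Corollary 1 implies the uncorrected bound when $N=2$ or $c\le48(\gamma_0\delta)^{-2}\ln(T+c)$. For $N\ge3$ and unrestricted $c$, the uncorrected bound is false, as Appendix C shows.

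**Remark 2** (Other stepsizes)**.** Since $\beta\le2$, the choice $\gamma=\delta\omega/120$ always satisfies (4). It gives $C=O(\sqrt N\,\omega^{-1}\delta^{-2})$, compared with $H=O(\sqrt N\,\omega^{-2}\delta^{-4}+\omega^{-4}\delta^{-8})$. When $\omega=1$, every $\gamma\in(0,1]$ is allowed.

## A Basic Inequalities

We collect four elementary facts. For $X=\mathrm{col}\{x_1,\dots,x_N\}\in\mathbb R^{Nd}$, write $\bar x:=\frac1N\sum_ix_i$, and let $P_{\mathcal K}$ act on each block. Define

$$\boldsymbol M:=\tfrac1N1_N1_N^\top\otimes I_d,\qquad\boldsymbol A:=A\otimes I_d,\qquad\boldsymbol L:=\boldsymbol I-\boldsymbol A,\qquad\Pi:=\boldsymbol I-\boldsymbol M.$$

Thus $\Pi$ is an orthogonal projection, and $\Pi X=X-1_N\otimes\bar x$ is the disagreement between the nodes.

**Fact 1** (Minkowski and Jensen)**.** *For random vectors, $\|Y\|_{L^2}:=(\mathbb E\|Y\|^2)^{1/2}$ satisfies the triangle inequality, and $\mathbb E\|Y\|\le\|Y\|_{L^2}$.*

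**Fact 2** (Pythagoras)**.** *For $X\in\mathbb R^{Nd}$ and $y\in\mathbb R^d$,*

$$\|X-1_N\otimes y\|^2=N\|\bar x-y\|^2+\|\Pi X\|^2.\tag{11}$$

**Fact 3** (Projection)**.** *For $X\in\mathbb R^{Nd}$ and $Y\in\mathcal K^N$,*

$$\|P_{\mathcal K}(X)-Y\|\le\|X-Y\|,\qquad\|\Pi P_{\mathcal K}(X)\|\le\|\Pi X\|.\tag{12}$$

*Proof.* The map $P_{\mathcal K}$ is nonexpansive and fixes $Y$, which gives the first inequality. For the second, (11) and nonexpansiveness give

$$\|\Pi P_{\mathcal K}(X)\|\le\|P_{\mathcal K}(X)-1_N\otimes P_{\mathcal K}(\bar x)\|\le\|X-1_N\otimes\bar x\|.\qquad\square$$

**Fact 4** (Mixing)**.** *Under Assumption 1, $\boldsymbol{ML}=0$. Moreover, for $\gamma\in(0,1]$,*

$$\|\boldsymbol LX\|\le\beta\|\Pi X\|,\qquad\|\Pi(\boldsymbol I-\gamma\boldsymbol L)X\|\le(1-\gamma\delta)\|\Pi X\|.\tag{13}$$

*Proof.* Double stochasticity gives $\boldsymbol{ML}=\boldsymbol{LM}=0$. Hence $\boldsymbol L=\boldsymbol L\Pi$ and $\Pi(\boldsymbol I-\gamma\boldsymbol L)=\big((1-\gamma)\boldsymbol I+\gamma(\boldsymbol A-\boldsymbol M)\big)\Pi$. Now use $\|\boldsymbol L\|_2=\beta$ and $\|\boldsymbol A-\boldsymbol M\|_2=1-\delta$. $\square$

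## B Proofs of Section 2

Throughout this section, Assumptions 1–4 and condition (4) hold. Stack the vectors $x_i^t,\hat x_i^t,g_i^t$ into $X^t,\hat X^t,g^t$, and let $E^t:=X^t-\hat X^{t+1}$ be the compression error. Then (3) reads

$$X^{t+1}=P_{\mathcal K}(\widetilde X^{t+1}),\qquad\widetilde X^{t+1}:=(\boldsymbol I-\gamma\boldsymbol L)X^t+\gamma\boldsymbol LE^t-\eta_tg^t.\tag{14}$$

By (2) and Assumption 2, applied conditionally on $(X^t,\hat X^t)$,

$$\|E^t\|_{L^2}\le\sqrt{1-\omega}\,\|X^t-\hat X^t\|_{L^2}.\tag{15}$$

Define

$$p:=\gamma\delta,\qquad u_t:=\|\Pi X^t\|_{L^2},\qquad v_t:=\gamma\beta\|E^t\|_{L^2},\qquad h_t:=\sqrt NG\eta_t,$$

and note that $p\le\omega\le1$. The numbers $v_t$ and $h_t$ bound the $L^2$ norms of the compression term and the gradient term in (14). Facts 1, 3 and 4 therefore give

$$u_{t+1}\le\|\Pi\widetilde X^{t+1}\|_{L^2}\le(1-p)u_t+v_t+h_t.\tag{16}$$

The proof rests on the invariant

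$$u_t\le\frac{3h_t}p,\qquad v_t\le h_t.\tag{17}$$

We first show that it yields the usual one-round inequality of online gradient descent. Put $r_t:=\mathbb E\|X^t-1_N\otimes x^*\|^2$, and set $\mu=0$ when Assumption 5 is not imposed.

**Lemma 1.** *If (17) holds in round $t$, then for each $j\in\mathcal V$,*

$$\mathbb E\sum_{i=1}^N\big(f_i^t(x_j^t)-f_i^t(x^*)\big)\le\frac{r_t-r_{t+1}}{2\eta_t}-\frac\mu2r_t+CNG^2\eta_t.\tag{18}$$

*Proof.* Since $\boldsymbol{ML}=0$, the blocks of $\widetilde X^{t+1}$ have average $\bar x^t-\eta_t\bar g^t$. By (12), (11), (16) and $v_t\le h_t$,

$$r_{t+1}\le\mathbb E\|\widetilde X^{t+1}-1_N\otimes x^*\|^2\le N\,\mathbb E\|\bar x^t-x^*-\eta_t\bar g^t\|^2+\big((1-p)u_t+2h_t\big)^2.$$

By convexity of the square, the last term is at most $(1-p)u_t^2+4h_t^2/p$. Expand the other square, and use $N\,\mathbb E\|\bar x^t-x^*\|^2+u_t^2=r_t$ and $N\|\eta_t\bar g^t\|^2\le h_t^2\le h_t^2/p$. This gives

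$$r_{t+1}\le r_t-2\eta_t\,\mathbb E\sum_{i=1}^N\langle g_i^t,\bar x^t-x^*\rangle+\frac{5h_t^2}p.\tag{19}$$

Next, $f_i^t$ is $G$-Lipschitz and $\mu$-strongly convex on $\mathcal K$, so

$$\begin{aligned}f_i^t(x_j^t)-f_i^t(x^*)&\le G\|x_j^t-x_i^t\|+\langle g_i^t,x_i^t-x^*\rangle-\frac\mu2\|x_i^t-x^*\|^2\\&\le G\|x_j^t-\bar x^t\|+2G\|x_i^t-\bar x^t\|+\langle g_i^t,\bar x^t-x^*\rangle-\frac\mu2\|x_i^t-x^*\|^2.\end{aligned}$$

Sum over $i$ and take expectations. The first two terms contribute at most

$$(N+2\sqrt N)Gu_t\le\frac{3\sqrt N+6}p\,NG^2\eta_t.$$

By (19), the third contributes at most $\frac{r_t-r_{t+1}}{2\eta_t}+\frac5{2p}NG^2\eta_t$. The fourth contributes $-\frac\mu2r_t$. Adding these proves (18). $\square$

It remains to prove the invariant. While (17) holds, the iterates move slowly, so the compressed copies keep up with them and (17) holds again in the next round.

**Lemma 2.** *If $\eta_{t+1}\ge(1-p/3)\eta_t$ for all $t$, then (17) holds for all $t\ge1$.*

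*Proof.* The initialization and (15) give $u_1=v_1=0$. Suppose that (17) holds in round $t$. By (16),

$$u_{t+1}\le(1-p)\frac{3h_t}p+2h_t=\frac3p\Big(1-\frac p3\Big)h_t\le\frac{3h_{t+1}}p.$$

Since $X^t\in\mathcal K^N$ and $\delta\le\beta$, relations (12)–(14) bound the length of the step:

$$\|X^{t+1}-X^t\|_{L^2}\le\|\widetilde X^{t+1}-X^t\|_{L^2}\le\gamma\beta u_t+v_t+h_t\le\frac{5\beta}\delta h_t.$$

Finally, $X^{t+1}-\hat X^{t+1}=E^t+(X^{t+1}-X^t)$. By (15), (4) and $\sqrt{1-\omega}\le1-\omega/2$,

$$v_{t+1}\le\sqrt{1-\omega}\Big(v_t+\frac{5\gamma\beta^2}\delta h_t\Big)\le\Big(1-\frac\omega2+\frac\omega6\Big)h_t\le\Big(1-\frac p3\Big)h_t\le h_{t+1}.\qquad\square$$

**Proof of Theorem 1.** In both cases $\eta_t$ is proportional to $(t+c)^{-\alpha}$, with $\alpha\in\{\frac12,1\}$ and $c\ge3\alpha/p$. Bernoulli's inequality gives

$$\frac{\eta_{t+1}}{\eta_t}=\Big(1+\frac1{t+c}\Big)^{-\alpha}\ge1-\frac\alpha{t+c}\ge1-\frac p3.$$

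By Lemmas 1 and 2, inequality (18) holds in every round. We sum it over $t=1,\dots,T$.

(i) (Convex case) Since $0\le r_t\le ND^2$ and $\eta_t$ decreases, summation by parts gives

$$\sum_{t=1}^T\frac{r_t-r_{t+1}}{2\eta_t}\le\frac{ND^2}{2\eta_T}=\frac12NGD\sqrt{T+c}.$$

Together with $\sum_{t=1}^T\eta_t\le\frac{2D}G\sqrt{T+c}$, this proves (5).

(ii) (Strongly convex case) The first two terms on the right of (18) telescope:

$$\frac\mu2\sum_{t=1}^T\big((t+c-1)r_t-(t+c)r_{t+1}\big)\le\frac{\mu c}2r_1=\frac{N\mu c}2\,\mathbb E\|x^1-x^*\|^2.$$

Since $c\ge1$, we also have $\sum_{t=1}^T\eta_t\le\frac1\mu\ln(T+c)$. This proves (6). $\square$

## C Parameter Selection Details

This section compares Theorem 1 with the particular constants of [1].

**Proof of Corollary 1.** We first check (4). Keeping only the last term of the denominator in (7) gives $0<\gamma_0\le\omega(\omega+1)/2\le\omega$.

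The second condition in (4) is trivial for $\omega=1$. For $\omega<1$, keep only the first term of the denominator, and use $\delta^2+18\delta\beta^2+36\beta^2\ge54\delta\beta^2$ and $\frac{\omega+1}{\omega+2}\le\frac23$. Then

$$(1-\omega)\beta^4\gamma_0^2\le(1-\omega)\beta^4\gamma_0\le\frac{2\delta^2\omega^2}{48\cdot54}=\Big(\frac{\delta\omega}{36}\Big)^2.$$

So (4) holds. The lower bounds on $c$ in the corollary exceed those in Theorem 1, which therefore applies.

With $p=\gamma_0\delta$, the last factor of (8) is at least $1/p$. Hence

$$H\ge\frac{4\sqrt3(\sqrt N+1)}p+\frac{24}{p^2}\ge C+\frac{24}{p^2},\tag{20}$$

and (9) and (10) follow from (5) and (6).

For the last assertion, let $F:=\frac1{NT}\sum_{t,i}f_i^t$. Strong convexity and the optimality of $x^*$ give

$$\mu\|x^1-x^*\|^2\le\langle\nabla F(x^1)-\nabla F(x^*),x^1-x^*\rangle\le\langle\nabla F(x^1),x^1-x^*\rangle\le G\|x^1-x^*\|.$$

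The first term of (6) is thus at most $cNG^2/(2\mu)$. If $c\le48p^{-2}\ln(T+c)$, it is absorbed by the surplus $24/p^2$ in (20). The value $c=16/(3p)$ qualifies because $p\le1$ and $\ln(T+c)\ge1$. $\square$

**The correction in Remark 1 is necessary.** Take $N\ge3$, any network satisfying Assumption 1, and $Q(x)=x$. Let $\mathcal K=[0,1]$, $x^1=0$ and $f_i^t(x)=\frac12(x-1)^2$, so that $\mu=G=D=1$.

With $\eta_t=1/(t+c)$, all nodes agree in every round, and $1-x_i^t=c/(t+c-1)$. For an integer $c$ and $T=3c$,

$$\mathrm R(j,T)=\frac N2\sum_{t=1}^{3c}\frac{c^2}{(t+c-1)^2}\ge\frac{Nc^2}2\int_c^{4c}\frac{ds}{s^2}=\frac{3Nc}8\ge\frac98c.$$

The uncorrected bound equals $c+HN\ln(4c)$, where $H$ does not depend on $c$. It is therefore violated for all sufficiently large integers $c$.
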